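# Strict Complementarity over Nonnegative Forms—A Generic Dimension Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear and semidefinite programming, strict complementarity can be expressed by counting: the support sizes, or the ranks, of the primal and dual solutions add up to a constant. We ask what replaces this count over the cone of nonnegative forms of degree $2d\ge4$ in $k\ge3$ variables. Let $m$ be the dimension of the space of these forms, and let $a$ and $b$ be the dimensions of the minimal faces containing the optimal slack form and the optimal moment vector. We prove that for generic data with both programs feasible, either $a\le k(k-1)/2$ or $a+kb=m$. Apart from the case of ternary quartics, the constant $k(k-1)/2$ is shown to be best possible.

If the number $n$ of decision variables satisfies $kn<m-k(k-1)/2$, then the identity itself is generic, and the values of $b$ that occur on open sets of instances are exactly the integers between $n/k$ and $n$.

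**Keywords:** conic optimization • generic properties • strict complementarity • nonnegative forms • moment cone • double points

## 1. Introduction

We study the primal-dual pair

$$\max c^Tx\quad\text{s.t. } X:=B-Ax\in\mathcal K,\tag{P}$$

$$\min\langle B,Y\rangle\quad\text{s.t. } A^TY=c,\ \ Y\in\mathcal K^*,\tag{D}$$

where $\mathcal K$ is the cone of nonnegative real forms of degree $2d$ in $k$ variables. Forms are identified with their coefficient vectors in $\mathbb R^m$, $m=\binom{k+2d-1}{2d}$, and $A\in\mathbb R^{m\times n}$. Throughout,

$$k\ge3,\qquad d\ge2,\qquad 1\le n\le m,\qquad \kappa:=\tfrac12k(k-1).$$

As in Dür et al. [12], a property is *generic* if it holds on an open set of instances whose complement has measure zero. We write $\mathrm J(X)$ and $\mathrm G(Y)$ for the minimal faces of $\mathcal K$ and $\mathcal K^*$ containing $X$ and $Y$.

Over any pointed full-dimensional closed convex cone, almost all feasible pairs have strictly complementary solutions (Pataki and Tunçel [19], Dür et al. [12, Theorem 5]). For the two cones analyzed in detail in [12, Section 5], this relation between faces becomes a relation between numbers. In linear programming it reads $\dim\mathrm J(X)+\dim\mathrm G(Y)=m$. In semidefinite programming, which is the excluded case $d=1$, it reads $\operatorname{rank}X+\operatorname{rank}Y=k$. There the ranks that occur generically are also known (Alizadeh et al. [2], Nie et al. [18]).

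Is there such a relation in higher degree? We have not found this question in the literature. We show that generically, when both programs are feasible, either $\dim\mathrm J(X)\le\kappa$ or

$$\dim\mathrm J(X)+k\dim\mathrm G(Y)=m.\tag{1}$$

The bound $\kappa$ depends on neither $d$ nor $n$, and it is sharp for $(k,d)\ne(3,2)$.

The closest earlier results concern zeros that are chosen in advance. By the theorem of Alexander and Hirschowitz [1], the forms singular at $r$ general points have dimension $m-kr$ when this number is positive. Blekherman et al. [4] obtain the same dimension for the face of $\mathcal K$ defined by at most $\binom{k+d-1}{d}-k$ general points. For faces of $\mathcal K^*$, see di Dio and Schmüdgen [10]. In our problem the zeros of $X$ are selected by the optimization, and generic data do not make them general. They can form a complete intersection on an open set of instances (Section 5). We cannot even assume that they are finite in number.

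On the optimization side, Bolte et al. [6] and Drusvyatskiy et al. [11] show that generic semialgebraic problems have smooth active manifolds, but do not determine their dimensions. Nie [17] proves generic regularity of the minimizers of a single polynomial, which corresponds to $n=1$. Huang et al. [14] conjecture such regularity for generalized moment problems.

Section 2 collects notation and known facts. Section 3 shows that the Hessians of the forms in $\mathrm J(X)$ act as self-adjoint operators on the possible motions of the zeros of $X$. In Section 4 we use this action to prove (1). Section 5 establishes sharpness and lists the face dimensions that occur when $kn<m-\kappa$.

## 2. Preliminaries

For $q\in\mathbb R^k$, let $\operatorname{ev}(q)\in\mathbb R^m$ be the vector with $\langle F,\operatorname{ev}(q)\rangle=F(q)$. These vectors generate $\mathcal K^*$. The *zero set* $Z(X)$ of $X\in\mathcal K$ consists of the unit vectors at which $X$ vanishes, with one representative for each antipodal pair. At $q\in Z(X)$ the Hessian $H_q:=X''(q)$ is positive semidefinite and $H_qq=0$. We call the zero *round* if $\operatorname{rank}H_q=k-1$.

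For a set $Z$ of unit vectors, put

$$I(Z):=\{F\in\mathbb R^m\mid F=0\text{ on }Z\},\qquad S(Z):=\{F\in\mathbb R^m\mid\nabla F=0\text{ on }Z\}.$$

Euler's identity gives $S(Z)\subseteq I(Z)$. Every form in $\mathrm J(X)$ is nonnegative and vanishes on $Z(X)$, so

$$\operatorname{span}\mathrm J(X)\subseteq S(Z(X)).\tag{2}$$

Equality holds if all zeros are round, since then $X\pm\varepsilon F\in\mathcal K$ for $F\in S(Z(X))$ and small $\varepsilon$.

**Derivations.** A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. Derivations form a real vector space that is closed under commutators. They act entrywise on vectors, forms, and formal power series.

Let $\mathbb F\subset\mathbb R$ be a field of finite transcendence degree over $\mathbb Q$. A vector is *generic over* $\mathbb F$ if its entries are algebraically independent over $\mathbb F$. The *locus* of a vector $z$ over $\mathbb F$ is the real zero set of all polynomials over $\mathbb F$ that vanish at $z$. We use the following standard facts (see Bochnak et al. [5] and Lang [15, Chapter VIII]).

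- **(F1)** Near $z$, the locus $\Sigma$ of $z$ is an analytic manifold of dimension $\operatorname{trdeg}\mathbb F(z)/\mathbb F$. Its tangent space at $z$ is $\{\delta z\mid\delta|_{\mathbb F}=0\}$. Every $\mathbb F$-semialgebraic set containing $z$ contains a neighborhood of $z$ in $\Sigma$.
- **(F2)** A nonempty $\mathbb F$-semialgebraic set $W$ contains points that are algebraic over $\mathbb F$. It also contains points of transcendence degree $\dim W$, and near any such point it coincides with the locus of that point.
- **(F3)** An $\mathbb F$-semialgebraic set has measure zero if and only if it contains no generic point. In that case it lies in the zero set of a nonzero polynomial.

Thus derivations serve as tangent vectors. Their advantage is that every point $q$ has a velocity $\delta q$, even when it is a degenerate or nonisolated zero.

**Definition 1.** A *motion* is a pair $\theta=(\delta,Q)$ consisting of a derivation and a real $k\times k$ matrix. It acts on points and forms by

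$$\theta q:=\delta q+Qq,\qquad(\theta F)(y):=(\delta F)(y)-\nabla F(y)\cdot Qy.$$

Both expressions are linear in $\theta$.

**Lemma 1.** *Let $F$ be a form, $q$ a point, and $\theta$ a motion.*

(a) *If $F$ vanishes to order at least $j\ge1$ at $q$, then $\theta F$ vanishes there to order at least $j-1$, and $\nabla^{j-1}(\theta F)(q)=-\nabla^jF(q)[\theta q]$.*

(b) *If $u,v\in\ker F''(q)$, then $(\theta F)''(q)[u,v]=-F'''(q)[\theta q,u,v]$.*

**Proof.** For $\theta=(\delta,0)$, apply $\delta$ to the equations $\partial^\alpha F(q)=0$, $|\alpha|<j$, and to $F''(q)[u,v]=0$. In the last equation the terms containing $\delta u$ or $\delta v$ vanish. For $\theta=(0,Q)$, use the product rule. □

Lowering multiplicities by differentiating in a family is a familiar device; see Ein et al. [13] and Chiantini and Ciliberto [7].

We need one deep result. Its first assertion is due to Alexander and Hirschowitz [1]. The second belongs to the classification of weakly defective Veronese varieties by Chiantini and Ciliberto [7], Ballico [3], and Mella [16]; see Chiantini et al. [8, Theorem 1.2].

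**Lemma 2.** *Let $r\ge1$, $kr<m$, and $(k,d,r)\notin\{(3,3,9),(4,2,8)\}$. For $r$ general points of $\mathbb P^{k-1}(\mathbb C)$, the forms of degree $2d$ singular at these points form a space of dimension $m-kr$. A general member of this space has no other singular point.*

## 3. Motions of the Zero Set

### 3.1. Flexibility of Generic Solutions

By Lemma 1(a), $\theta X\in I(Z(X))$ for every $X\in\mathcal K$ and every motion $\theta$.

**Definition 2.** For $X\in\mathcal K$ let $W(X):=\{\delta X\mid\delta\text{ a derivation}\}$. We call $X$ *flexible* if $W(X)=I(Z(X))$. A subset $Z\subseteq Z(X)$ is *balanced* if $I(Z)=W(X)+S(Z)$.

In particular, the zero set of a flexible form is balanced. The next lemma is an algebraic counterpart of the generic existence of active manifolds [6, 11].

**Lemma 3.** *Let $A$ be arbitrary, let $(B,c)$ be generic over $\mathbb Q(A)$, and let* (P) *and* (D) *be feasible. Then the optimal solutions $X,Y$ exist and are unique, $X$ is flexible, and*

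$$\dim\mathrm G(Y)=m-\dim I(Z(X))\le n.$$

**Proof.** By [12, Corollary 2, Theorem 5, and Remark 6] and (F3), there are unique, strictly complementary solutions. Write $Z=Z(X)$. Strict complementarity says that $\mathrm G(Y)$ is the cone generated by $\operatorname{ev}(Z)$, whose span is $I(Z)^\perp$.

We have $\langle\delta X,Y\rangle=0$ for every derivation $\delta$. Apply a second derivation $\delta'$, interchange $\delta$ and $\delta'$, and subtract. Since their commutator is a derivation, we obtain

$$\langle\delta X,\delta'Y\rangle=\langle\delta'X,\delta Y\rangle.$$

So the space $\Lambda$ of all pairs $(\delta X,\delta Y)$ is isotropic for the standard symplectic form on $\mathbb R^{2m}$.

If $\delta A=0$, then $\delta X\equiv\delta B$ modulo $\operatorname{im}A$, and $A^T\delta Y=\delta c$. Here $\delta B$ and $\delta c$ can be prescribed freely. Hence $\dim\Lambda\ge m$, so $\Lambda$ is Lagrangian, and moreover $W(X)+\operatorname{im}A=\mathbb R^m$.

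Let $Y'\perp W(X)$. Then $(0,Y')$ is symplectically orthogonal to $\Lambda$, so $Y'=\delta Y$ for some $\delta$ with $\delta X=0$. By (F2), $I(Z)^\perp$ has a basis of vectors that are algebraic over $\mathbb Q(X)$, and $\delta$ annihilates these vectors. Expanding $Y$ in this basis gives $Y'\in I(Z)^\perp$. Thus $W(X)=I(Z)$, and this space has codimension at most $n$. □

### 3.2. Hessians as Operators

In this subsection, $X\in\mathcal K$ and $Z\subseteq Z(X)$ is balanced, possibly infinite. For $q\in Z$ let $E_q:=\mathbb R^k/\ker H_q$, with the inner product induced by $H_q$. A motion defines the vector field

$$[\theta]:=(\theta q\bmod\ker H_q)_{q\in Z}.$$

Let $M$ be the space of these fields. Lemma 1(a) gives

$$\nabla(\theta X)(q)=-H_q\,\theta q.\tag{3}$$

Therefore $[\theta]\mapsto\theta X$ induces an isomorphism $M\cong I(Z)/S(Z)$, and each element of $M$ comes from a derivation. The motions $(0,Q)$ show that every evaluation map $M\to E_q$ is onto.

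A field $T=(T_q)$ of operators on the spaces $E_q$ is *admissible* if $TM\subseteq M$. The admissible fields form an algebra. It embeds in $\operatorname{End}M$ and so has finite dimension.

**Lemma 4.** *For $F\in S(Z)$, the Hessian $F''(q)$ induces a self-adjoint operator $\hat F_q$ on $E_q$, and the field $\hat F$ is admissible. More precisely, $\hat F[\theta]=[\theta']$ if and only if $\theta'X-\theta F\in S(Z)$.*

**Proof.** By (3), the gradient at $q$ of any element of $I(Z)$ lies in $\operatorname{im}H_q$. Apply this to $\ell\,\partial_iF$, where $\ell$ is a linear form with $\ell(q)\ne0$. We get $\operatorname{im}F''(q)\subseteq\operatorname{im}H_q$, so $\hat F_q$ is well defined.

By Lemma 1(a), $\theta F$ lies in $I(Z)$ and has gradient $-F''(q)\theta q$ at $q$. Comparison with (3) proves the equivalence. A suitable $\theta'$ exists because $Z$ is balanced. □

Since $\hat F$ satisfies a polynomial equation, the $\hat F_q$ have only finitely many eigenvalues in total. Hence the field of orthogonal projections onto $\ker\hat F_q$ is a polynomial in $\hat F$, and is admissible.

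Let $L_q\subseteq E_q$ be the space of values at $q$ of those fields in $M$ that vanish on $Z\setminus\{q\}$. We call $q$ *loose* if $L_q\ne\{0\}$. Only finitely many points are loose.

The following lemma is the key step. Its first half resembles the usual symmetry argument for Codazzi tensors.

**Lemma 5.** *Let $F\in S(Z)$, let $P$ be the field of orthogonal projections onto $\ker\hat F_q$, and let $[\theta]\in PM$. Then $\theta F\in S(Z)$, and $T(\theta):=P\,\widehat{\theta F}\,P$ satisfies*

$$\operatorname{im}T(\theta)_q\subseteq L_q\quad\text{for all }q\in Z.$$

**Proof.** We have $F''(q)\theta q=0$ on $Z$, so $\theta F\in S(Z)$. The field $T(\theta)$ is self-adjoint, admissible, and linear in $\theta$. If also $[\theta'],[\theta'']\in PM$, then Lemma 1(b) gives

$$\big\langle T(\theta)_q[\theta']_q,[\theta'']_q\big\rangle=-F'''(q)[\theta q,\theta'q,\theta''q]=\big\langle T(\theta')_q[\theta]_q,[\theta'']_q\big\rangle.$$

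The vectors $[\theta']_q$ and $[\theta'']_q$ range over all of $P_qE_q$. Thus $T(\theta)_q$ depends only on $[\theta]_q$. We write $T(\theta)_q=C_q([\theta]_q)$, where $C_q$ is linear on $P_qE_q$.

Fix $e\in\mathbb R^k$ and consider the self-adjoint field $D_q:=C_q(P_qe)$, where $e$ is read in $E_q$. For any linear form $\ell$, the field $q\mapsto\ell(q)P_qe$ belongs to $PM$. Hence $\ell D$ is admissible. Taking products and sums, we find that $gD^j$ is admissible for every form $g$ of degree $j\ge1$.

If $D_q\ne0$, then $D_q^j\ne0$. Forms of degree $j$ interpolate arbitrary values at any $j+1$ points of $Z$. Since the admissible fields have finite dimension, the support of $D$ must be finite.

Given $q$ in the support, choose $g$ nonzero at $q$ and zero on the rest of the support. Applying $gD^j$ to $M$ shows that $\operatorname{im}D_q=\operatorname{im}D_q^j\subseteq L_q$. Finally, every element of $P_qE_q$ has the form $P_qe$. □

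## 4. The Dimension Law

### 4.1. Finiteness and Roundness of the Zeros

The field $[\theta]$ ignores movement along $\ker H_q$. We first show that at a suitable zero it nevertheless determines all movement transversal to the zero set.

**Lemma 6.** *Let $X$ be flexible and $Z=Z(X)$, and suppose that some point of $Z$ is not loose. Then there are a point $p\in Z$ and a subspace $U\subseteq M$ with the following properties.*

(a) *$\dim U\le k-1$, and there is an inner product on $U$ for which every $\hat F$, $F\in S(Z)$, restricts to a self-adjoint operator on $U$.*

(b) *$U\cap\bigoplus_qL_q=\{0\}$.*

(c) *Every vector of $\mathbb R^k$ equals $\theta p$ for some motion with $[\theta]\in U$.*

**Proof.** If $q$ is loose, then by (3) some $g\in I(Z)$ is singular on $Z\setminus\{q\}$ but not at $q$. So the loose points are isolated in $Z$, and hence algebraic over $\mathbb Q(X)$. Apply (F2) and (F1) to the remaining zeros. We obtain a point $p$, not loose, near which the zero set is a manifold with tangent space $\{\delta p\mid\delta X=0\}$. Put

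$$V:=\mathbb Rp+\{\delta p\mid\delta X=0\},\qquad N:=V^\perp.$$

Then $\dim N\le k-1$, and $p$ is an isolated zero of $X$ on $p+N$. Each vector in $V$ equals $\theta p$ for some motion with $[\theta]=0$. Let $\nu(\theta)$ be the orthogonal projection of $\theta p$ onto $N$.

*Step 1: Test arcs.* Fix $0\ne\xi\in N$. Minimize $X(y)-\varepsilon\,\xi\cdot y$ over a small ball around $p$ in $p+N$. As $\varepsilon\downarrow0$, the minimizers tend to $p$, and at these points $\nabla X$ projects to $\varepsilon\xi$ in $N$. By curve selection, there is an analytic arc $y(t)$ with $y(0)=p$ along which this projection is a positive multiple of $\xi$ for $t>0$. Write

$$\nabla X(y(t))=t^a\eta+O(t^{a+1}),\qquad\eta\ne0.$$

We treat $y$ as a formal power series.

Suppose that a form $F$ satisfies $F(p)=0$ and $\nabla F(y)=O(t^a)$. Then, for every motion,

$$F(y)=O(t^{a+1}),\qquad(\theta F)(y)=-\nabla F(y)\cdot\theta p+O(t^{a+1}).\tag{4}$$

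The first relation follows by differentiating in $t$. The second follows from the first and the identity $\delta(F(y))=(\theta F)(y)+\nabla F(y)\cdot\theta y$. For $F=X$ we get

$$(\theta X)(y)=-t^a\,\eta\cdot\theta p+O(t^{a+1}).\tag{5}$$

Hence $\eta\cdot\delta p=0$ whenever $\delta X=0$. Also $\eta\cdot p=0$, by Euler's identity and (4). So $\eta\in N$, and $\eta$ is a nonzero multiple of $\xi$.

By flexibility and (5), all elements of $I(Z)$ are $O(t^a)$ along $y$. Let $F\in\mathbb R^m$ be singular on $Z$, except possibly at one point $q\ne p$. Choose a linear form $\ell$ with $\ell(p)\ne0$ that vanishes at the exceptional point, if there is one. Then $\ell\,\partial_iF\in I(Z)$ for all $i$. Therefore (4) holds for every such $F$.

*Step 2: The map $\nu$ is defined on $M$.* Suppose that $[\theta]$ is zero or is supported at a single point $q\ne p$. By (3), Step 1 applies to $F=\theta X$, and (4) and (5) give $\xi\cdot\theta p=0$. As $\xi$ was arbitrary, $\nu(\theta)=0$. Thus $\nu$ induces a linear surjection $M\to N$. Its kernel contains $\bigoplus_qL_q$, because $L_p=\{0\}$.

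*Step 3: The kernel is invariant.* Let $\nu(\theta)=0$ and $F\in S(Z)$. Without changing $[\theta]$, we may assume $\theta p=0$. Then $(\theta F)(y)=O(t^{a+1})$ by (4). If $[\theta']=\hat F[\theta]$, then $\theta'X-\theta F\in S(Z)$ by Lemma 4, so $(\theta'X)(y)=O(t^{a+1})$ as well. Using (5) for every $\xi$, we get $\nu(\theta')=0$.

Finally, sum the inner products of the $E_q$ over a finite set of points that determines the fields in $M$. All $\hat F$ are self-adjoint for the resulting inner product on $M$. The space $U:=(\ker\nu)^\perp$ satisfies (a) by Step 3 and (b) by Step 2. It satisfies (c) because $\nu(U)=N$ and the $V$-component of $\theta p$ can be adjusted without changing $[\theta]$. □

**Lemma 7.** *Let $X$ be flexible with $\dim S(Z(X))>\kappa$. Then $Z(X)$ is finite and all zeros are round. For each $q\in Z(X)$ there is a form $e_q\in S(Z(X)\setminus\{q\})$ with $e_q(q)\ne0$, and every subset of $Z(X)$ is balanced.*

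**Proof.** Put $Z=Z(X)$. Suppose that some zero is not loose, and take $p$ and $U$ from Lemma 6. The self-adjoint operators on $U$ form a space of dimension at most $\kappa$, so

$$S_0:=\{F\in S(Z)\mid\hat FU=\{0\}\}\ne\{0\}.$$

Let $F\in S_0$ and $[\theta]\in U$. The projection $P$ of Lemma 5 is the identity on $U$. Hence $\theta F\in S(Z)$, and for $u\in U$,

$$\widehat{\theta F}\,u=P\,\widehat{\theta F}\,Pu\in U\cap\bigoplus_qL_q=\{0\}.$$

So $\theta F\in S_0$.

Choose $0\ne F\in S_0$ with the least order of vanishing $j$ at $p$. By Lemma 6(c), there is a motion with $[\theta]\in U$ and $\nabla^jF(p)[\theta p]\ne0$. Then $\theta F\in S_0$ has order $j-1$ at $p$, a contradiction. Thus all zeros are loose, and $Z$ is finite.

Given $q\in Z$, take $[\theta]\ne0$ supported at $q$, and put $g=\theta X$. Some $\partial_ig$ vanishes on $Z\setminus\{q\}$ but not at $q$. For linear forms $\ell$ with $\ell(q)=0$, the forms $\ell\,\partial_ig$ lie in $I(Z)$, and their gradients at $q$ fill $q^\perp$. By (3), $q$ is round.

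It follows that $\theta q'\in\mathbb Rq'$ for all $q'\ne q$, so $g''(q')\theta q'=0$ by Euler's identity. By Lemma 1(a), $e_q:=\theta g$ is singular at these points, and $e_q(q)=H_q[\theta q,\theta q]>0$.

For $Z'\subseteq Z$, subtracting multiples of the $e_q$ with $q\notin Z'$ shows that $I(Z')=I(Z)+S(Z')$. So $Z'$ is balanced. □

### 4.2. Independence of the Double Points

It remains to exclude zeros in special position. We show that a dependence among their double points would produce too many forms with singular curves through *general* points.

**Lemma 8.** *Let $X$ be flexible with $\dim S(Z(X))>\kappa$. Then $\dim S(Z(X))=m-k|Z(X)|$.*

**Proof.** Suppose not. Choose a minimal subset $Z\subseteq Z(X)$ such that, with $r=|Z|$,

$$s:=\dim S(Z)-(m-kr)>0.$$

For $q\in Z$, the form $e_q$ shows that $S(Z)\subsetneq S(Z\setminus\{q\})$. Minimality gives $s\le k-1$, and so

$$m-kr>\kappa-(k-1)=\tfrac12(k-1)(k-2).$$

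In both exceptional cases of Lemma 2, the two sides of this inequality are equal. Hence Lemma 2 applies to $r$.

The set $Z$ is balanced, and we use Section 3.2 for it. Identify $E_q$ with $q^\perp$ and regard $Z$ as an ordered tuple, so that $M=\{\delta Z\}$. Since $\dim I(Z)=m-r$, we have $\dim M=(k-1)r-s$. By (3), the orthogonal complement of $M$ in $\bigoplus_qE_q$ is

$$R=\Big\{w\ \Big|\ \sum_{q\in Z}\nabla g(q)\cdot w_q=0\text{ for all }g\in I(Z)\Big\}.$$

This space has dimension $s$, is defined over $\mathbb Q(Z)$, and is invariant under all $\hat F$, $F\in S(Z)$. Its elements satisfy $w_q\perp L_q$ for all $q$.

Choose $w\in R$ generic over $\mathbb Q(Z)$, in coordinates defined over that field. Put

$$S_w:=\{F\in S(Z)\mid F''(q)w_q=0\text{ for all }q\in Z\}.$$

This is the kernel of the map $F\mapsto\hat Fw\in R$, so $\dim S_w\ge m-kr$. In the same way, choose $F\in S_w$ generic over $\mathbb Q(Z,w)$. By these choices,

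$$\{\delta w\mid\delta Z=0\}=R,\qquad\{\delta F\mid\delta Z=0,\ \delta w=0\}=S_w.\tag{6}$$

*Step 1: For each $q\in Z$ there is a derivation with $\delta F=0$ and $\delta q=w_q$.* Let $P$ be the projection onto $\ker\hat F$. Since $Pw=w$, there is a derivation $\delta_0$ with $\delta_0Z\in PM$ and $\delta_0q=w_q$.

By Lemma 5, $F_0:=\delta_0F$ lies in $S(Z)$, and the self-adjoint operator $P\hat F_0P$ has its image in $\bigoplus_{q'}L_{q'}$. It therefore annihilates $w$. Thus $\hat F_0w\in R\cap\ker P=\hat FR$, say $\hat F_0w=\hat Fw'$ with $w'\in R$.

By (6), there is $\delta_1$ with $\delta_1Z=0$ and $\delta_1w=w'$. Then $F_1:=\delta_1F\in S(Z)$. Applying $\delta_1$ to the equations defining $S_w$ gives $\hat F_1w+\hat Fw'=0$. Hence $F_0+F_1\in S_w$.

Again by (6), some $\delta_2$ annihilates $Z$ and $w$ and satisfies $\delta_2F=-F_0-F_1$. Take $\delta=\delta_0+\delta_1+\delta_2$.

*Step 2: Singular arcs.* Let $\Sigma$ be the locus of $z=(Z,w,F)$ over $\mathbb Q$, restricted to a small neighborhood of $z$. We use the same letters for the coordinates on $\Sigma$. The equations $|q|=1$ and $\nabla F(q)=0$ hold on all of $\Sigma$.

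Fix one of the $r$ points $q$. By Step 1 and (F1), at each point of $\Sigma$ there is a tangent vector with $F$-component $0$ and $q$-component $w_q$. Also by (F1), the projection of the tangent space to these components has constant rank. So the tangent vectors can be chosen to form an analytic vector field. Its flow fixes $F$ and moves $q$ along an arc

$$\gamma_q(t)=q+tw_q+O(t^2)$$

of singular points of $F$ on the unit sphere. The arc depends analytically on the starting point in $\Sigma$. Since $w\ne0$, every form occurring in $\Sigma$ has infinitely many singular points.

*Step 3: The arcs reach general configurations.* Define $\Gamma_t:=(\gamma_q(t))_q$, a map from $\Sigma$ to the product of $r$ unit spheres. Its differential at $z$ is

$$\delta z\longmapsto\delta Z+t\,\delta w+O(t^2)\|\delta z\|.$$

By (6), the tangent space at $z$ splits as $\mathcal T_1\oplus\mathcal T_2\oplus\mathcal T_3$, where

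- $\delta Z$ maps $\mathcal T_1$ isomorphically onto $M$;
- $\delta Z$ vanishes on $\mathcal T_2$, and $\delta w$ maps $\mathcal T_2$ isomorphically onto $R$;
- $\mathcal T_3=\{0\}\times\{0\}\times S_w$.

Since $M\oplus R=\bigoplus_qq^\perp$, for small $t\ne0$ the differential maps $\mathcal T_1\oplus\mathcal T_2$ isomorphically onto the tangent space of the target, with inverse of norm $O(1/|t|)$. On $\mathcal T_3$ it is $O(t^2)$. Its kernel is therefore the graph of a map of norm $O(t)$ over $\mathcal T_3$, and the $F$-component is injective on this kernel.

So, near $z$, the map $\Gamma_t$ is a submersion, and $F$ is an immersion on its fibers. For all configurations $Z'$ in a nonempty open set, $S(Z')$ thus contains a manifold of dimension $\dim S_w\ge m-kr$ consisting of forms with infinitely many singular points.

This open set is Zariski dense, so it contains a configuration to which Lemma 2 applies. For that configuration, $\dim S(Z')=m-kr$, and the forms with infinitely many singular points lie in a proper algebraic subset. This is a contradiction. □

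### 4.3. The Genericity Result

**Theorem 1.** *There is a generic set of instances $(A,B,c)$ on which the following holds whenever* (P) *and* (D) *are feasible. The optimal solutions $X,Y$ are unique. If*

$$\dim\mathrm J(X)>\kappa\qquad\text{or}\qquad kn<m-\kappa,$$

*then*

$$\dim\mathrm J(X)+k\dim\mathrm G(Y)=m,$$

*and $X$ has exactly $\dim\mathrm G(Y)\le n$ zeros, all of them round.*

*For each fixed $A$, the same holds on a generic set of data $(B,c)$. In both versions the generic set can be taken to be the complement of the zero set of a nonzero polynomial.*

**Proof.** The conclusion is a first-order statement about the data. By (F3), it suffices to prove it when $(B,c)$ is generic over $\mathbb Q(A)$, so that Lemma 3 applies. Put $Z=Z(X)$ and $r=\dim\mathrm G(Y)\le n$.

If $\dim\mathrm J(X)>\kappa$, then $\dim S(Z)>\kappa$ by (2). For the other hypothesis, choose $r$ zeros whose evaluation vectors span $I(Z)^\perp$. If $F$ is singular at these points, then $\ell\,\partial_iF\in I(Z)$ for all $i$ and all linear forms $\ell$, so $F\in S(Z)$. Hence $\dim S(Z)\ge m-kn>\kappa$.

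By Lemma 7, the zeros are round and their evaluation vectors are independent, so $|Z|=r$. Equality holds in (2), and Lemma 8 gives $\dim\mathrm J(X)=m-kr$. □

**Remark 1.** Program (P) is a linear semi-infinite program indexed by the unit sphere. As explained in [12, Section 4.4], density results for such programs do not automatically apply to conic data. For $kn<m-\kappa$, Theorem 1 shows directly that there are generically finitely many active indices, each satisfying the lower-level second-order sufficient condition. Together with the generic Slater condition, this verifies the hypotheses under which Huang et al. [14, Theorem 3.2] prove finite convergence of the Moment-SOS hierarchy.

## 5. The Range of Face Dimensions and Sharpness

We begin with a converse to Lemma 3.

**Lemma 9.** *Let $X$ be flexible, $Z=Z(X)$, and $b:=m-\dim I(Z)$. If $b\le n\le m-\dim S(Z)$, then on a nonempty open set of instances the optimal solutions are unique and their faces have dimensions $\dim\mathrm J(X)$ and $b$.*

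**Proof.** Choose zeros $q_1,\dots,q_b$ whose evaluation vectors form a basis of $I(Z)^\perp$. Choose $(A,x,\mu)$ generic over $\mathbb Q(X,q_1,\dots,q_b)$, with $\mu\in\mathbb R^b$ positive. Set

$$Y=\sum_i\mu_i\operatorname{ev}(q_i),\qquad B=X+Ax,\qquad c=A^TY.$$

Then $X$ and $Y$ are complementary, hence optimal, and $\dim\mathrm G(Y)=b$.

Any optimal slack is nonnegative and vanishes at the $q_i$, so it lies in $S(Z)$. Any optimal dual solution lies in $I(Z)^\perp$. By genericity and the bounds on $n$, the map $A$ is injective, $\operatorname{im}A\cap S(Z)=\{0\}$, and $A^T$ is injective on $I(Z)^\perp$. So $x,X,Y$ are unique, and by (F2) they are algebraic over $\mathbb Q(A,B,c)$.

By (F1), $\operatorname{trdeg}\mathbb Q(X)=\dim W(X)=m-b$. Consequently

$$\operatorname{trdeg}\mathbb Q(A,B,c)\ge(m-b)+mn+n+b.$$

The instance is therefore generic over $\mathbb Q$, and (F1) provides the open set. □

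The examples below come from perturbing a sum of squares, in the manner of Hilbert's construction (see Reznick [20]). Grids of zeros were also used by di Dio and Kummer [9]. Let

$$\Omega:=\{\alpha\in\{0,\dots,d-1\}^{k-1}\mid\alpha_1+\dots+\alpha_{k-1}\le2d-1\}.$$

**Lemma 10.**

(a) *For $1\le r\le|\Omega|$, there is a flexible form with exactly $r$ zeros, all round and with independent evaluation vectors.*

(b) *There is a flexible form $X$ with $d^{k-1}$ round zeros, $\dim S(Z(X))=\kappa$, and $m-\dim I(Z(X))\ge|\Omega|$.*

(c) *We have $k|\Omega|\ge m$, except for $(k,d)=(3,2),(3,3),(4,2)$. In these cases $(m,|\Omega|)=(15,4),(28,9),(35,8)$, respectively.*

**Proof.** Put $h_i=\prod_{j=0}^{d-1}(y_i-jy_k)$ for $i<k$, and $X_0=\sum_ih_i^2$. The zeros of $X_0$ are round. In the chart $y_k=1$ they form the grid $\{0,\dots,d-1\}^{k-1}$, and there are no others.

(a) For $X$ near $X_0$, let $\mu_\alpha(X)$ be the local minimum value of $X$ near the grid point $\alpha$. This function is analytic, and its differential at $X_0$ is evaluation at $\alpha$. Such an $X$ is nonnegative if and only if all $\mu_\alpha(X)\ge0$.

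The evaluations at the points of $\Omega$ are independent, since $\Omega$ is part of the standard interpolation lattice of degree $2d$. The form

$$\prod_{j=0}^{2d-1}(y_1+\dots+y_{k-1}-jy_k)$$

vanishes on $\Omega$ and is positive on the rest of the grid. Given an $r$-element set $\Omega'\subseteq\Omega$, a small perturbation $g$ of this form vanishes on $\Omega'$ and is positive at all other grid points.

The equations $\mu_\alpha=0$, $\alpha\in\Omega'$, define a manifold of dimension $m-r$, and $g$ is tangent to it at $X_0$. On a nonempty open part of this manifold, all other $\mu_\alpha$ are therefore positive. Choose $X$ in this part, near $X_0$, with $m-r$ algebraically independent coefficients. Then $\dim W(X)\ge m-r=\dim I(Z(X))$, so $X$ is flexible.

(b) Replace the $h_i$ by nearby forms with algebraically independent coefficients, and put $X=\sum_ih_i^2$ and $Z=Z(X)$. The $h_i$ meet transversally in $d^{k-1}$ real points, so they generate the ideal of $Z$. Since $\delta X=2\sum_ih_i\,\delta h_i$ with arbitrary $\delta h_i$, the form $X$ is flexible.

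If $\sum_ih_iu_i\in S(Z)$, then each $u_i$ vanishes on $Z$, and so is a linear combination of the $h_j$. Thus the $\kappa$ products $h_ih_j$, $i\le j$, span $S(Z)$. Their Hessians at any zero show that they are independent. The zeros near $\Omega$ still have independent evaluation vectors.

(c) Let $m_j$ be the dimension of the space of forms of degree $j$. Then

$$|\Omega|=m_{2d-1}-(k-1)m_{d-1},\qquad m=\frac{2d+k-1}{2d}\,m_{2d-1}.$$

Hence $k|\Omega|\ge m$ is equivalent to

$$k\prod_{i=0}^{k-2}\frac{d+i}{2d+i}\le1-\frac1{2d}.$$

The left side is nonincreasing in both $k$ and $d$, and the right side increases with $d$. It suffices to check $(k,d)=(3,4),(4,3),(5,2)$, where the inequality reads $\frac56\le\frac78$, $\frac57\le\frac56$, and $\frac57\le\frac34$. □

We obtain an analogue of the generic rank range of semidefinite programming.

**Theorem 2.** *Let $kn<m-\kappa$. The pairs $(\dim\mathrm J(X),\dim\mathrm G(Y))$ that occur at the optimal solutions of a nonempty open set of instances are exactly*

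$$(m-kr,\ r),\qquad r\in\mathbb Z,\quad n/k\le r\le n.$$

**Proof.** By Theorem 1, any such pair equals $(m-kr,r)$ with $r\le n$. Uniqueness of $X$ forces $\operatorname{span}\mathrm J(X)\cap\operatorname{im}A=\{0\}$. Since $A$ generically has rank $n$, this gives $n\le kr$.

Conversely, let $n/k\le r\le n$. By Lemma 10(c), $r\le|\Omega|$, also in the three exceptional cases. Take $X$ from Lemma 10(a). Since $\dim S(Z(X))\ge m-kr>\kappa$, Lemma 8 and (2) give $\dim\mathrm J(X)=\dim S(Z(X))=m-kr$. Now apply Lemma 9. □

**Theorem 3.** *Let $(k,d)\ne(3,2)$.*

(a) *For a suitable $n$, there is a nonempty open set of instances with unique optimal solutions on which $\dim\mathrm J(X)=\kappa$ and* (1) *fails.*

(b) *For $n=\lceil m/k\rceil$, there is a nonempty open set of instances with unique optimal solutions on which* (1) *fails.*

**Proof.** (a) Apply Lemma 9 to the form in Lemma 10(b), with $n=b\ge|\Omega|$. By Lemma 10(c), $\kappa+kb>m$. For $(k,d)=(3,3)$ and $(4,2)$ this reads $30>28$ and $38>35$.

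(b) For these two pairs, use the same form with $n=10$ and $n=9$, respectively. In all other cases $n\le|\Omega|$. Lemmas 10(a) and 9 with $r=n$ then give an open set on which $k\dim\mathrm G(Y)\ge m$ and $\dim\mathrm J(X)\ge1$. □

## 6. Conclusion

For nonnegative forms of degree at least four in at least three variables, generic optimal solutions satisfy $\dim\mathrm J(X)+k\dim\mathrm G(Y)=m$ whenever the primal face has dimension greater than $k(k-1)/2$. Outside the case of ternary quartics, this bound cannot be lowered. For $kn<m-k(k-1)/2$ we have determined all pairs of face dimensions that occur on open sets of instances.

Two questions remain. Our results do not decide whether the identity is generic for the at most $\lceil(k-1)/2\rceil$ values of $n$ with $m-\kappa\le kn<m$. They also do not classify the faces of dimension at most $\kappa$ that occur for larger $n$.
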